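# A Short Proof of the Limit Theorem for Semi-Supervised Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the hybrid estimator of Wang and Lee, which mixes a Nadaraya–Watson fit to $n$ labelled points with a second fit to $k$ pseudo-labelled points. Their main result gives its optimal convergence rate and its normal limit in two regimes of $k$. We prove this result from one elementary inequality for weighted averages, used at both stages, and one exact identity for the bias. These reduce the estimator to a single sum of independent variables. The argument needs no uniform convergence, conditional limit theorem or covariance calculation, and it treats both regimes at once. Remainders are controlled in mean square, so the statements about root mean squared error follow from the same expansion. We also identify the asymptotic mean, restore a variance term omitted at the boundary between the regimes, and state the smoothness and non-degeneracy conditions on which the result relies.

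**Keywords:** bias reduction; kernel regression; pseudo-labelling; ratio estimator; twicing.

## 1 Introduction

In semi-supervised learning, a labelled sample is supplemented by covariates whose responses are missing. Pseudo-labelling fills in those responses with the predictions of a preliminary estimator. When that estimator is a kernel smoother, smoothing its predictions again adds a second copy of its leading bias. The bias can then be cancelled by subtraction.

Combining two estimators to cancel a bias is the idea of the generalised jackknife of Schucany et al. (1971). Tukey (1977) proposes a version for smoothers, called twicing, and Stützle and Mittal (1979) relate it to the kernel $2K-K*K$. Park et al. (2009) analyse twicing of the Nadaraya–Watson (NW) estimator with one sample, one bandwidth and one covariate. They obtain the orders of the conditional bias and variance from uniform convergence, assuming a Lipschitz kernel and $nh/\log n\to\infty$. Lee and Soleymani (2025) mix supervised and pseudo-labelled fits in nearest neighbour classification.

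Wang and Lee (n.d.) study such a mixture for a regression function $m$ on $\mathcal R^d$. Let $\hat m$ be the NW estimator with bandwidth $h$, computed from $n$ labelled points. Let $\hat r$ be the NW estimator with bandwidth $g$, computed from $k$ unlabelled points $u_j$ and their pseudo-labels $\hat m(u_j)$. Their main result (their Section 2.3) is that, with optimal bandwidths,

$$\hat y_c(x)=\{1+(h/g)^2\}\,\hat m(x)-(h/g)^2\,\hat r(x)$$

is asymptotically normal with an error of order

$$r_{n,k}=n^{-2/(d+4)}\min\{k,k_*\}^{-2d/\{(d+4)(d+6)\}},\qquad k_*=n^{(d+6)/(d+8)}.$$

This order equals $n^{-4/(d+8)}$ once $k\ge k_*$. Theirs is the only derivation known to us. It expands each ratio in its numerator and denominator, argues normality separately for three stochastic terms, and computes a cross-covariance that depends on which bandwidth is larger. The hardest step, the expansion of $\hat r$, is only sketched. Its difficulty is that every pseudo-label has its own random denominator.

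We avoid controlling those denominators simultaneously. The second stage averages the pseudo-labels with weights independent of the labelled data, so it suffices to approximate one pseudo-label at a time in mean square. Lemma 1 provides that approximation and also handles the second stage. The two labelled noise terms then merge into one kernel average, and one application of Lyapunov's theorem gives all the limit laws for $\hat y_c$.

The ingredients have precedents. Bounding a ratio through an algebraic expansion and convexity is the method of Collomb (1977) and Doukhan and Lang (2009); Agapiou et al. (2017) give related bounds for importance sampling. Kennedy (2023) exploits independence between the stages in regression on pseudo-outcomes. Our bias identity is a two-bandwidth form of the recursion of Park et al. (2009).

Section 2 contains the proof, and recovers Wang and Lee's Theorem 4 on $\hat m$ along the way. Their statement needs a few amendments to be true, and Section 3 justifies each of them. Appendix A is used only to show that bandwidths with $h/g\to\infty$ cannot improve the rate.

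## 2 Methodology

Fix $x\in\mathcal R^d$. Limits are taken as $n\to\infty$, with $k,h,g$ depending on $n$. Put

$$N=nh^d,\qquad M=kg^d,\qquad \varrho=h/g.$$

We write $a\prec b$ or $b\succ a$ for $a/b\to0$, and $a\asymp b$ for equality of orders. For a random variable $Y$, let $\|Y\|=(\mathbf EY^2)^{1/2}$. The notation $Y=O_2(a)$ means $\|Y\|=O(a)$, and $o_2$ is defined likewise. The root mean squared error (RMSE) of an estimator $Y$ is $\|Y-m(x)\|$. We call $Y_n$ asymptotically $\mathbf N(a_n,v_n)$ if $(Y_n-a_n)/v_n^{1/2}$ converges in law to $\mathbf N(0,1)$.

The gradient and Hessian of $f$ are $\mathcal D_f$ and $\mathcal H_f$, and $|f|_{C^2}$ is its $C^2$ norm on a small fixed ball about $x$. For a kernel $G$, put $G_t(z)=t^{-d}G(z/t)$.

### 2.1 Supervised estimator

The labelled data are $y_i=m(x_i)+\epsilon_i$, $i\le n$. The $x_i$ have density $p$, the $\epsilon_i$ are identically distributed, and all these variables are independent. With the convention $0/0=0$, the NW estimator is

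$$\hat m(u)=\frac{\hat\alpha(u)}{\hat p(u)},\qquad \hat\alpha(u)=\frac1n\sum_iK_h(u-x_i)y_i,\qquad \hat p(u)=\frac1n\sum_iK_h(u-x_i).$$

The only limit theorem we quote is Lyapunov's (Billingsley, 1995, Theorem 27.3). Suppose that $Y_n$ is a sum of independent centred variables whose third absolute moments have total $o(1)$, and that $\mathbf{Var}\,Y_n$ is bounded away from zero. Then $Y_n$ is asymptotically $\mathbf N(0,\mathbf{Var}\,Y_n)$.

The following lemma deals with the random denominators at both stages.

**Lemma 1** *(Weighted averages). Let $(w_i,\eta_i)$, $i\le\ell$, be independent and identically distributed given a $\sigma$-field $\mathcal F$, and write $\mathbf E'=\mathbf E[\,\cdot\mid\mathcal F]$. Suppose that, for constants $\nu\ge1$ and $c\ge0$,*

$$0\le w_i\le\ell/\nu,\qquad \mathbf E'w_i=1,\qquad \mathbf E[\eta_i^2\mid w_1,\dots,w_\ell]\le c^2\ \text{ on }\{w_i>0\}.$$

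*Put $\hat\theta=\sum w_i\eta_i/\sum w_i$, $\theta=\mathbf E'[w_1\eta_1]$ and $T=\ell^{-1}\sum w_i(\eta_i-\theta)$. Then*

$$\|T\|\le c\nu^{-1/2},\qquad \|\hat\theta-\theta-T\|\le6c/\nu.$$

The bound on $\eta_i^2$ is not conditional on $\mathcal F$. This is what will spare us a uniform bound on the pseudo-labels.

**Proof** Let $a_i=1-w_i$ and $\xi_i=w_i(\eta_i-\theta)$. Both are centred given $\mathcal F$. The $\xi_i$ have average $T$, and we denote the average of the $a_i$ by $\Delta$. We have $T=(1-\Delta)(\hat\theta-\theta)$, even when all weights vanish. Multiplying by $1+\Delta$ gives

$$\hat\theta-\theta-T=\Delta T+\Delta^2\hat\theta-\Delta^2\theta.\tag{1}$$

We show that each term on the right has norm at most $2c/\nu$.

Since $\mathbf E[w_1(\eta_1-\theta)^2]+\mathbf E\theta^2=\mathbf E[w_1\eta_1^2]\le c^2$, we have $\|\theta\|\le c$ and $\mathbf E\xi_1^2\le c^2\ell/\nu$. The latter gives the bound on $\|T\|$. Also $|a_1|\le\ell/\nu$ and $\mathbf E'a_1^2\le\ell/\nu$. Expanding the product and applying the Cauchy–Schwarz inequality,

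$$\mathbf E'(\Delta T)^2=\frac{\mathbf E'[a_1^2\xi_1^2]+(\ell-1)\{\mathbf E'a_1^2\,\mathbf E'\xi_1^2+2(\mathbf E'[a_1\xi_1])^2\}}{\ell^3}\le\frac{4\,\mathbf E'\xi_1^2}{\ell\nu}.$$

Hence $\|\Delta T\|\le2c/\nu$. The same calculation with $a_i$ in place of $\xi_i$ gives $\mathbf E'\Delta^4\le4/\nu^2$, so $\|\Delta^2\theta\|\le2c/\nu$.

Finally, $\hat\theta$ is either zero or a convex combination of the $\eta_i$ with $w_i>0$, so $\mathbf E[\hat\theta^2\mid w_1,\dots,w_\ell]\le c^2$. As $\Delta$ is a function of the weights, $\|\Delta^2\hat\theta\|\le2c/\nu$. ■

From now on we work under the following conditions.

(A1) Near $x$, $m$ is $C^4$ and $p$ is $C^3$ and positive.

(A2) $h\to0$ and $N\to\infty$.

(A3) $K$ is a bounded even probability density vanishing outside $\{|z|\le R\}$, and $\int zz^\top K(z)^\gamma dz=\mu_{2,\gamma}I$ for $\gamma=1,2$. We put $\mu_{0,2}=\int K^2$.

(A4) $\mathbf E\epsilon_1=0$, $\mathbf E\epsilon_1^2=\sigma_\epsilon^2>0$ and $\mathbf E|\epsilon_1|^3<\infty$.

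Conditions (A2)–(A4) are contained in those of Wang and Lee, where $K\ge0$ is implicit in the use of all powers $K^\gamma$, $\gamma\ge1$. Condition (A1) supplies the smoothness behind their $O(h^4)$ remainders; see Section 3.1.

Define the population smoother by

$$S_tf(u)=\frac1{p_t(u)}\int K(z)f(u+tz)p(u+tz)\,dz,\qquad p_t(u)=\int K(z)p(u+tz)\,dz.$$

Replacing both stages of $\hat y_c$ by their population versions leaves the error

$$b=(1+\varrho^2)S_hm(x)-\varrho^2S_gS_hm(x)-m(x).$$

Let $Lf=\mu_{2,1}\{\tfrac12\operatorname{tr}\mathcal H_f+\mathcal D_f^\top\mathcal D_p/p\}$ and $E=Lm$.

**Lemma 2** *(Bias). As $t\to0$, we have $|S_tm-m|_{C^2}=O(t^2)$ and, for a constant $\beta_1$,*

$$S_tm(x)=m(x)+t^2E(x)+\beta_1t^4+o(t^4).$$

*Put $\beta_2=LE(x)-\beta_1$. As $h,g\to0$, whatever their ratio,*

$$b=-\beta_1h^2g^2-\beta_2h^4+o(h^2g^2+h^4).\tag{2}$$

**Proof** Let $f$ be $C^2$. In the integral $\int K(z)\{f(u+tz)-f(u)\}p(u+tz)\,dz$, split $p(u+tz)$ into $p(u)$ and its increment. Taylor's formula and $\int zK(z)\,dz=0$ give $S_tf=f+t^2L_tf$, where

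$$\begin{aligned}L_tf(u)=\frac1{p_t(u)}\int K(z)\Big\{&p(u)\int_0^1(1-s)\,z^\top\mathcal H_f(u+stz)z\,ds\\&+\int_0^1z^\top\mathcal D_f(u+stz)\,ds\int_0^1z^\top\mathcal D_p(u+stz)\,ds\Big\}dz.\end{aligned}\tag{3}$$

This formula makes sense for all small real $t$, is even in $t$, and gives $L_0=L$. By (A1), $F(u,t)=L_tm(u)$ is jointly $C^2$ near $(x,0)$. Evenness then gives $F(x,t)=E(x)+\beta_1t^2+o(t^2)$ with $\beta_1=\frac12\partial_t^2F(x,0)$. The first two claims follow.

Substituting $S_t=\mathrm{Id}+t^2L_t$ in the definition of $b$ yields the exact identity

$$b=h^2\{F(x,h)-F(x,g)\}-h^4L_gF(\cdot,h)(x).$$

The term in braces is $\beta_1(h^2-g^2)+o(h^2+g^2)$. By (3) and the continuity of the derivatives of $F$, we have $L_gF(\cdot,h)(x)\to LE(x)$. This proves (2). ■

The labelled noise will enter through sums of the form

$$Z_G(u)=\frac1{np(x)}\sum_iG_h(u-x_i)\epsilon_i.$$

Here $G$ may depend on $n$. Suppose that $\sup|G|=O(1)$, $\int G^2\asymp1$, and the support of $G_h$ shrinks to the origin. A change of variables shows that

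$$\mathbf{Var}\{N^{1/2}Z_G(x)\}=\frac{\sigma_\epsilon^2}{p(x)^2}\int G(z)^2p(x-hz)\,dz=\frac{\sigma_\epsilon^2}{p(x)}\int G^2+o(1).\tag{4}$$

In the same way, the third absolute moments of the summands of $N^{1/2}Z_G(x)$ have total $O(N^{-1/2})$.

**Theorem 3** *Uniformly for $u$ in any sequence of balls shrinking to $x$,*

$$\hat m(u)=S_hm(u)+Z_K(u)+o_2(N^{-1/2}),\qquad Z_K(u)=O_2(N^{-1/2}).\tag{5}$$

*With $A=N^{1/2}\{\hat\alpha(x)-\mathbf E\hat\alpha(x)\}$ and $B=N^{1/2}\{\hat p(x)-\mathbf E\hat p(x)\}$,*

$$\hat m(x)=m(x)+h^2E(x)+N^{-1/2}\,\frac{A-m(x)B}{p(x)}+O_2(h^4+N^{-1}).\tag{6}$$

*Moreover, $N^{1/2}\{\hat m(x)-S_hm(x)\}$ is asymptotically $\mathbf N(0,\sigma_\epsilon^2\mu_{0,2}/p(x))$. If $nh^{d+8}\to0$, the centring may be replaced by $m(x)+h^2E(x)$.*

Uniformity here concerns the norms of the remainders. No supremum is taken inside an expectation.

**Proof** Apply Lemma 1 with $\mathcal F$ trivial, $w_i=K_h(u-x_i)/p_h(u)$, $\eta_i=y_i$, $\nu\asymp N$ and $c=O(1)$. It gives $\hat m(u)=S_hm(u)+T(u)+O_2(N^{-1})$ with $T(u)=O_2(N^{-1/2})$. The difference $T(u)-Z_K(u)$ is the average of the independent centred variables

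$$K_h(u-x_i)\Big[\frac{m(x_i)-S_hm(u)}{p_h(u)}+\epsilon_i\Big\{\frac1{p_h(u)}-\frac1{p(x)}\Big\}\Big].$$

Where the kernel is non-zero, the bracket is $O(h)+o(1)\epsilon_i$. Each variable therefore has second moment $o(h^{-d})$, which proves (5).

Next, $T(x)=N^{-1/2}\{A-S_hm(x)B\}/p_h(x)$, with $A,B=O_2(1)$. Replacing $S_hm(x)$ and $p_h(x)$ by $m(x)$ and $p(x)$ costs $O_2(h^2N^{-1/2})=O_2(h^4+N^{-1})$, which proves (6). The limit law follows from (4), (5) and Lyapunov's theorem, and the change of centring from Lemma 2. ■

### 2.2 Self-supervised estimator

Let $\mathbf U=(u_1,\dots,u_k)$ be a random sample from $p$, independent of the labelled data. We add one condition.

(A5) $g\to0$ and $M\to\infty$.

With $w_j=K_g(x-u_j)/p_g(x)$, define

$$\hat Sf=f(x)+\frac{\sum_jw_j\{f(u_j)-f(x)\}}{\sum_jw_j},\qquad \hat r(x)=\hat S\hat m.$$

Thus $\hat r(x)$ is the NW fit to the pseudo-labels, and it defaults to $\hat m(x)$ when all weights vanish. The unlabelled noise will enter through

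$$V=\frac1k\sum_jw_j\{m(u_j)-S_gm(x)\}.$$

This is a sum of independent centred variables that does not involve the labelled data. Since $\{m(x+gz)-S_gm(x)\}/g\to z^\top\mathcal D_m(x)$ uniformly for $|z|\le R$, a change of variables gives

$$\mathbf{Var}(M^{1/2}V/g)\to\mu_{2,2}|\mathcal D_m(x)|^2/p(x).\tag{7}$$

The summands of $M^{1/2}V/g$ are uniformly $O(M^{-1/2})$, so their third absolute moments have total $O(M^{-1/2})$.

**Lemma 4** *Let $f=m+e$ be a function determined by the labelled data, with $\|e(u)-e(x)\|\le\delta$ whenever $|u-x|\le Rg$. Then*

$$\hat Sf=S_gf(x)+V+O_2(gM^{-1}+\delta M^{-1/2}).$$

**Proof** Apply Lemma 1 to the weights $w_j$, with $\mathcal F$ generated by the labelled data and $\nu\asymp M$. For $\eta_j=m(u_j)-m(x)$ we may take $c=O(g)$, and obtain $\hat Sm=S_gm(x)+V+O_2(g/M)$. For $\eta_j=e(u_j)-e(x)$, independence of the two samples allows $c=\delta$, and we obtain $\hat Se=S_ge(x)+O_2(\delta M^{-1/2})$. Add the two expansions. ■

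Take $f=\hat m$. By (5), and because $S_hm\to m$ in $C^1$, Lemma 4 applies with $\delta=o(g)+O(N^{-1/2})$.

To evaluate $S_g\hat m(x)$, integrate (5) at $u=x+gz$ against the probability density $K(z)p(x+gz)/p_g(x)$. By Minkowski's inequality, the remainder stays $o_2(N^{-1/2})$. Replacing this density by $K(z)$ in the noise term costs a further $o_2(N^{-1/2})$, since $p(x+gz)/p_g(x)\to1$ uniformly. Hence

$$\hat r(x)=S_gS_hm(x)+\int K(z)Z_K(x+gz)\,dz+V+o_2(N^{-1/2}+gM^{-1/2}).\tag{8}$$

### 2.3 Hybrid estimator

Recall that $\hat y_c(x)=(1+\varrho^2)\hat m(x)-\varrho^2\hat r(x)$. Define

$$\tilde K=(1+\varrho^2)K-\varrho^2K*K_{1/\varrho},\qquad \tau=\frac{nh^{d+4}}{kg^{d+2}},$$

$$Q=h^4+h^2g^2+N^{-1/2}+\varrho^2gM^{-1/2}.$$

Convolution with a probability density increases neither the supremum norm nor the $L^2$ norm. The triangle inequality therefore gives

$$\sup|\tilde K|\le(1+2\varrho^2)\sup K,\qquad \mu_{0,2}\le\int\tilde K^2\le(1+2\varrho^2)^2\mu_{0,2}.\tag{9}$$

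**Theorem 5** *Under (A1)–(A5),*

$$\hat y_c(x)-m(x)=b+Z_{\tilde K}(x)-\varrho^2V+o_2\big((1+\varrho^2)N^{-1/2}+\varrho^2gM^{-1/2}\big).\tag{10}$$

*Furthermore:*

*(a) $\mathrm{RMSE}(\hat y_c(x))=O(Q+\varrho^2N^{-1/2})$.*

*(b) If $\varrho$ and $\tau$ are bounded, then $N^{1/2}\{\hat y_c(x)-m(x)\}$ is asymptotically $\mathbf N(N^{1/2}b,\,v)$, where*

$$v=p(x)^{-1}\Big\{\sigma_\epsilon^2\int\tilde K^2+\tau\mu_{2,2}|\mathcal D_m(x)|^2\Big\}.$$

*(c) If $\mathcal D_m(x)\ne0$ and $\beta_1\beta_2>0$, then $\liminf\mathrm{RMSE}(\hat y_c(x))/Q>0$.*

**Proof** The integral in (8) equals $Z_G(x)$ with $G=K*K_{1/\varrho}$. Since $Z_G$ is linear in $G$, (5) and (8) give (10). Part (a) follows from (2), (7) and the bound on $Z_K$ in (5).

For (b), the remainder in (10) is $o_2(N^{-1/2})$, because $\varrho^2gM^{-1/2}=(\tau/N)^{1/2}$. The random part, multiplied by $N^{1/2}$, is

$$N^{1/2}Z_{\tilde K}(x)-\tau^{1/2}M^{1/2}V/g,$$

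a sum of $n+k$ independent centred variables. The function $\tilde K_h$ vanishes outside a ball of radius $R(h+g)$. By (4), (7) and (9), the sum has variance $v+o(1)$, with $v$ bounded away from zero. The third absolute moments have total $O(N^{-1/2}+M^{-1/2})$, so Lyapunov's theorem applies.

For (c), by passing to subsequences we may suppose that $\varrho$ is bounded or tends to infinity. If it is bounded, the remainder in (10) is $o_2(Q)$. The three leading terms are orthogonal, and (2), (4), (7) and (9) give $b^2+\|Z_{\tilde K}(x)\|^2+\varrho^4\|V\|^2\asymp Q^2$. Appendix A treats $\varrho\to\infty$. ■

Wang and Lee's main result now follows by substituting the bandwidths.

**Corollary 6** *Assume (A1), (A3), (A4) and $k\to\infty$. In both cases below, $\mathrm{RMSE}(\hat y_c(x))=O(r_{n,k})$ and $N^{1/2}\{\hat y_c(x)-m(x)\}$ is asymptotically normal.*

1. *For $k\prec k_*$, fix $C_h,C_g>0$ and take*
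$$h=C_hn^{-1/(d+4)}k^{4/\{(d+4)(d+6)\}},\qquad g=C_gk^{-1/(d+6)}.$$
*The asymptotic mean is $-\beta_1C_h^{(d+4)/2}C_g^2$ and the variance is*
$$p(x)^{-1}\big\{\sigma_\epsilon^2\mu_{0,2}+C_h^{d+4}C_g^{-d-2}\mu_{2,2}|\mathcal D_m(x)|^2\big\}.$$

2. *For $k_*=O(k)$, fix $\varrho>0$ and take $h=\varrho g=C_hn^{-1/(d+8)}$ with $C_h\asymp1$. The asymptotic mean is $-C_h^{(d+8)/2}(\beta_1\varrho^{-2}+\beta_2)$ and the variance is*
$$p(x)^{-1}\Big\{\sigma_\epsilon^2\int\tilde K^2+\varrho^{d+2}C_h^2\,\frac{k_*}k\,\mu_{2,2}|\mathcal D_m(x)|^2\Big\}.\tag{11}$$
*The second term tends to zero if $k\succ k_*$. For $\varrho=1$, we have $\tilde K=2K-K*K$.*

*In either case, if $g$ is kept and $h$ is reduced to any smaller order with $N\to\infty$, the limit is $\mathbf N(0,\sigma_\epsilon^2\mu_{0,2}/p(x))$.*

*If $\mathcal D_m(x)\neq0$ and $\beta_1\beta_2>0$, the means in cases 1 and 2 are of exact order one, and $r_{n,k}$ is the smallest order of RMSE among all bandwidths satisfying (A2) and (A5). If also $E(x)\ne0$, the ratio of the optimal RMSE of $\hat y_c(x)$ to that of $\hat m(x)$ has order*

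$$\begin{cases}k^{-2d/\{(d+4)(d+6)\}},&k\prec k_*,\\ n^{-2d/\{(d+4)(d+8)\}},&k_*=O(k).\end{cases}$$

**Proof** In case 1,

$$\varrho\asymp(k/k_*)^{(d+8)/\{(d+4)(d+6)\}}\to0,\qquad \tau=C_h^{d+4}C_g^{-d-2},\qquad N^{1/2}h^2g^2=C_h^{(d+4)/2}C_g^2,$$

and $\int\tilde K^2\to\mu_{0,2}$ by (9). In case 2, $\tau=\varrho^{d+2}C_h^2k_*/k$ and $N^{1/2}h^4=C_h^{(d+8)/2}$. In both cases (A2) and (A5) hold, and $Q\asymp N^{-1/2}\asymp r_{n,k}$. Reducing the order of $h$ sends $\varrho$, $\tau$ and $N^{1/2}b$ to zero. The rates and limits thus follow from (2) and Theorem 5(a),(b).

For optimality, write $Q=h^4+h^2\{g^2+(kg^{d+2})^{-1/2}\}+(nh^d)^{-1/2}$. The sum of a positive increasing function and a positive decreasing function is at least their value at the crossing point. The term in braces is therefore at least $k^{-2/(d+6)}$, and

$$Q\ge h^2k^{-2/(d+6)}+(nh^d)^{-1/2}\ge n^{-2/(d+4)}k^{-2d/\{(d+4)(d+6)\}},$$

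$$Q\ge h^4+(nh^d)^{-1/2}\ge n^{-4/(d+8)}.$$

Hence $Q\ge r_{n,k}$, and Theorem 5(c) gives optimality. Finally, if $E(x)\ne0$, then (4), (5) and Lemma 2 give $\mathrm{RMSE}(\hat m(x))\asymp h^2+N^{-1/2}$. Its smallest order is $n^{-2/(d+4)}$, which gives the ratio. ■

## 3 Examples and Amendments

This section accounts for the differences between our statements and those of Wang and Lee.

### 3.1 Smoothness

Their printed assumption on $m$ asks only for a piecewise continuous, square integrable Hessian. The result fails under that assumption.

To see this, note that the proof of (10) itself needs only that $m$ and $p$ be $C^1$ near $x$, with $p(x)>0$. These conditions already give $S_hm\to m$ in $C^1$ and $S_gm(x)-m(x)=o(g)$.

Now let $d=1$ and $x=0$, and let $K$ be uniform on $[-1,1]$. Near $0$, let $p$ be a positive constant and $m(u)=|u|^3$. Take $k=n$ and $h=g=n^{-1/9}$, as in case 2. Then

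$$b=h^3\int|z|^3(2K-K*K)(z)\,dz=\Big(\frac12-\frac45\Big)h^3.$$

By (10), the error has order $n^{-1/3}$, which exceeds $n^{-4/9}$.

### 3.2 Non-degeneracy

A lower bound on the error requires some condition on $m$. If $m$ is affine and $p$ is constant near $x$, then $b=0$. With $k=n$ and $h=g=1/\log n$, the RMSE is then $n^{-1/2}$ up to logarithms.

The signs of $\beta_1$ and $\beta_2$ also matter. If $\beta_1\beta_2<0$, the choice $\varrho^2=-\beta_1/\beta_2$ gives $b=o(h^4)$. For $k=n$, a bandwidth of slightly larger order than $n^{-1/(d+8)}$ then gives an RMSE of $o(r_{n,k})$.

All the conditions of Corollary 6 hold, for example, for $m(u)=u+u^2+u^4$ with $x$, $K$ and $p$ as in Section 3.1. There $E(0)=1/3$, $\beta_1=1/5$ and $\beta_2=7/15$.

### 3.3 Formulas

Wang and Lee give the order of the error as

$$\varrho^2gM^{-1/2}+(1+\varrho^2)N^{-1/2}+h^2g^2+h^6g^{-2}.$$

Since $2h^4\le h^2g^2+h^6g^{-2}$, Theorem 5 shows that this is always an upper bound. For bounded $\varrho$ it is the exact order, under the conditions of part (c). It is not exact when $\varrho\to\infty$ and $gM^{-1/2}\prec N^{-1/2}$. In that case $K*K_{1/\varrho}\to K$ in $L^2$, so (10) gives an RMSE of $O(h^4)+o(\varrho^2N^{-1/2})$. This is why optimality needs Appendix A.

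Expanding the square in $\int\tilde K^2$ gives their three-term variance for case 2. They omit the second term of (11), which survives when $k\asymp k_*$ and $\mathcal D_m(x)\ne0$.

Our $E(x)$ agrees with the leading term of their equation (8) and corrects the formula printed in their Theorem 4. By Lemma 2, the centring used in that theorem requires $nh^{d+8}\to0$ whenever $\beta_1\ne0$.

## 4 Conclusion

Up to a remainder that is small in mean square, the error of the hybrid estimator has three parts: a deterministic bias, an average of the labelled errors with kernel $\tilde K$, and an independent average over the unlabelled points. Lemma 1 gives this decomposition without any continuity of the kernel or logarithmic margin in the bandwidths. Wang and Lee's rates, limit laws and threshold $k_*$ then follow by substitution. We have not addressed their separate discussion of variance estimation and coverage error.

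## Appendix A. Lower Bound for Large $h/g$

We prove Theorem 5(c) when $h\ge g$. Below, $C$ and $c$ are positive constants that may change from line to line.

### A.1 Labelled noise

Write $\hat y_c(x)=\sum_iW_iy_i$, where the $W_i$ depend only on the covariates of the two samples. Let $J$ be the number of $x_i$ within distance $2Rh$ of $x$. At most $J$ of the $W_i$ are non-zero, and $\mathbf EJ\le CN$.

The event $\hat p(x)>0$ has probability tending to one. On this event, setting every $y_i=1$ gives $\hat m(x)=1\ge\hat r(x)$, so $\sum W_i\ge1$. The Cauchy–Schwarz inequality then gives $\sum W_i^2\ge1/J$. By Markov's inequality, $J\le2CN$ with probability at least $1/2$. Hence

$$\mathrm{RMSE}(\hat y_c(x))^2\ge\sigma_\epsilon^2\,\mathbf E\sum_iW_i^2\ge c/N.\tag{12}$$

### A.2 Expectation of the supervised estimator

Let $\bar m(u)=\mathbf E\hat m(u)$. We claim that

$$|\bar m-S_hm|_{C^2}=O(N^{-1}).\tag{13}$$

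We apply the classical device $1/s=\int_0^\infty e^{-ts}dt$ to the denominator $s=\sum_iK((u-x_i)/h)$; see Zou et al. (2025) for its use with self-normalised statistics. By independence of the $x_i$,

$$\bar m(u)-S_hm(u)=N\int_0^\infty\psi_t(u)\phi_t(u)^{n-1}dt-S_hm(u)\phi_\infty(u)^n.$$

Here the last term accounts for a vanishing denominator, $\phi_\infty=\lim_{t\to\infty}\phi_t$, and

$$\begin{aligned}\phi_t(u)&=1-h^d\int\{1-e^{-tK(z)}\}p(u+hz)\,dz,\\ \psi_t(u)&=\int K(z)e^{-tK(z)}\{m(u+hz)-S_hm(u)\}p(u+hz)\,dz.\end{aligned}$$

Put $\bar t=\min\{t,1\}$. We have $\bar t(1-e^{-K})\le1-e^{-tK}\le C\bar t\,\mathbf 1\{K>0\}$. Near $x$, it follows that $0\le\phi_t\le\exp(-ch^d\bar t)$ and that the first two derivatives of $\phi_t$ in $u$ are $O(h^d\bar t)$. Thus, for $j\in\{n-1,n\}$ and $0\le t\le\infty$,

$$|\phi_t^{\,j}|_{C^2}\le C(1+N\bar t)^2e^{-cN\bar t}.$$

Differentiating under the integral gives $|\psi_t|_{C^2}\le C\int Ke^{-tK}$, so $\int_0^\infty|\psi_t|_{C^2}\,dt\le C$. Also $\psi_0\equiv0$, so $e^{-tK}$ may be replaced by $e^{-tK}-1$ in the definition of $\psi_t$. This gives $|\psi_t|_{C^2}\le Ct$. Splitting the integral at $t=1$ proves (13):

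$$|\bar m-S_hm|_{C^2}\le CN\int_0^1t(1+Nt)^2e^{-cNt}dt+CN^3e^{-cN}=O(N^{-1}).$$

### A.3 Bias and unlabelled noise

By independence of the samples, $\mathbf E[\hat y_c(x)\mid\mathbf U]=(1+\varrho^2)\bar m(x)-\varrho^2\hat S\bar m$. By (13) and Lemma 2, Lemma 4 applies to $f=\bar m$ with $\delta=o(g)$. Therefore

$$\mathbf E[\hat y_c(x)\mid\mathbf U]=\bar m(x)-h^2L_g\bar m(x)-\varrho^2V+o_2(\varrho^2gM^{-1/2}).$$

Formula (3) shows that $|L_gf(x)|\le C|f|_{C^2}$. By (13), replacing $\bar m$ by $S_hm$ in the first two terms costs $O(N^{-1})$, and it turns them into $m(x)+b$. Jensen's inequality, (2) and (7) now give

$$\mathrm{RMSE}(\hat y_c(x))\ge\|b-\varrho^2V\|-o(Q)\ge c\,(h^4+h^2g^2+\varrho^2gM^{-1/2})-o(Q).$$

Adding the square root of (12) gives $2\,\mathrm{RMSE}(\hat y_c(x))\ge cQ-o(Q)$. ■

## References

S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 32(3):405–431, 2017.

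P. Billingsley. *Probability and Measure*. Wiley, third edition, 1995.

G. Collomb. Quelques propriétés de la méthode du noyau pour l'estimation non paramétrique de la régression en un point fixé. *C. R. Acad. Sci. Paris*, 285:289–292, 1977.

P. Doukhan and G. Lang. Evaluation for moments of a ratio with application to regression estimation. *Bernoulli*, 15(4):1259–1286, 2009.

E. H. Kennedy. Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics*, 17(2):3008–3049, 2023.

S. M. S. Lee and M. Soleymani. A hybrid weighted nearest neighbour classifier for semi-supervised learning. *Journal of Machine Learning Research*, 26:1–46, 2025.

B. U. Park, Y. K. Lee, and S. Ha. $L_2$ boosting in kernel regression. *Bernoulli*, 15(3):599–613, 2009.

W. R. Schucany, H. L. Gray, and D. B. Owen. On bias reduction in estimation. *Journal of the American Statistical Association*, 66(335):524–533, 1971.

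W. Stützle and Y. Mittal. Some comments on the asymptotic behavior of robust smoothers. In *Smoothing Techniques for Curve Estimation*, Lecture Notes in Mathematics 757, pages 191–195. Springer, 1979.

J. W. Tukey. *Exploratory Data Analysis*. Addison-Wesley, 1977.

J. Wang and S. Lee. Semi-supervised learning based on kernel regression. Manuscript, The University of Hong Kong, n.d.

H. Zou, H. Yao, and V. de la Peña. A scalable formula for the moments of a family of self-normalized statistics. arXiv:2509.14428, 2025.
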